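# MINIMAX ESTIMATION OF RELATIVE RISK IN PROPORTIONAL HAZARDS REGRESSION WITH CUMULATIVE EXPOSURE

Claude

*Autonomous unpublished manuscript*

Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] estimated the relative risk $\psi(x_2)-\psi(x_1)$ at the rate $n^{-s/(2s+1)}$ for a risk function with $s$ derivatives, and suggested an extension to time-varying covariates. We determine how far this rate extends to cumulative exposure. Each of finitely many arms follows an analytic schedule that starts at zero and has a positive dose rate, and one schedule lies above the others. With two arms, the rate is unattainable for almost every pair $(x_1,x_2)$. The exact loss is $(\log n)^{(s+1)/(2s+1)}$ if the initial dose rates differ, and a power of $n$ if they agree. For any number of arms whose initial rates are not all equal, we find the exact order of the minimax error at almost every pair. With constant dose rates, there is no loss if and only if a Diophantine condition depending on $s$ holds. Doses in the ratio $1:2:3$ satisfy it, and doses in geometric progression never do. If the maps linking the arms do not commute, there is never a loss.

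**1. Introduction.** In proportional hazards regression with a time-varying covariate $X(t)$, the hazard rate is

$$\lambda(t\mid X)=\lambda_0(t)\exp\{\psi(X(t))\}, \tag{1.1}$$

where the baseline hazard $\lambda_0$ and the risk function $\psi$ are unknown. Since $\lambda_0$ absorbs constants, the quantity of interest is a contrast $\theta=\psi(x_2)-\psi(x_1)$.

For a covariate fixed in time, Fan, Gijbels and King [8] estimated $\psi'$ by local partial likelihood. Chen and Zhou [4] estimated $\theta$ directly, by comparing subjects near $x_1$ with subjects near $x_2$ in the same risk set. With local polynomials of degree $s-1$, their error is of order $n^{-s/(2s+1)}$. Their Remark 4 proposes the same approach for time-varying covariates, and their Remark 3 mentions that comparisons can be combined through an intermediate point.

These two remarks meet when the covariate is cumulative exposure. Suppose that two arms receive a drug at dose rates 1 and 2, so that $X(t)=t$ or $X(t)=2t$. A risk set then compares $x$ only with $2x$. At any other pair of points, $\theta$ cancels from the likelihood of [4] once the bandwidth is small. Nevertheless $\theta$ is identified, since the comparisons can be chained through $x,x/2,x/4,\ldots$ to the origin. The question is whether chaining, or any other method, recovers the rate of [4].

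We show that with two arms no method does so at a typical pair, and we compute the loss. Further arms do not remove the loss if the dose rates lie in a geometric progression. A single further arm removes it for almost every choice of its dose rate, and we characterize the exceptions exactly. For curved schedules there is a second way to remove the loss: it is enough that the end point of a chain depend on the order in which its comparisons are made.

Several lines of earlier work are related. Chen, Guo, Sun and Wang [3] developed an efficient global partial likelihood for fixed covariates. Time-varying covariates were treated in [10] and [12] under density assumptions on $X(t)$, which fail here. Identification by iteration toward a fixed point goes back at least to Elbers and Ridder [7]. It is used for discrete instruments in [5] and [17], and [5] also studies the group generated by the comparison maps. Those three papers concern identification and do not give minimax rates. Unidentified periodic components are familiar in age–period–cohort analysis [15]. The closest rate results known to us are for periodic boxcar deconvolution [11, 16], where Diophantine approximation determines the degree of ill-posedness. That problem has no attracting fixed point. Here the fixed point produces both the logarithmic factor and a much weaker arithmetic condition.

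Section 2 describes the estimator and states the results, and Section 3 applies them to specific designs. Section 4 concludes. All proofs are in the Appendix.

**2. Minimax rates.** There are $k\ge2$ independent arms, indexed by $j=0,\ldots,k-1$. Each contains $n$ i.i.d. subjects, followed on $[0,1]$ under right censoring. Model (1.1) holds, with $X(t)=\gamma_j(t)$ in arm $j$ for a known schedule $\gamma_j$. Fix an integer $s\ge1$ and a number $L>1$. Put $b=\gamma_0(1)$ and $\|\psi\|_s=\max_{0\le i\le s}\sup_{[0,b]}|\psi^{(i)}|$. We assume throughout that:

1. each $\gamma_j$ is real analytic on $[0,1]$, with $\gamma_j(0)=0$ and $\gamma_j'>0$;
2. $\gamma_j(t)<\gamma_0(t)$ for $j\ge1$ and $0<t\le1$;
3. $\psi\in C^s[0,b]$ with $\|\psi\|_s\le L$, and $\lambda_0$ is measurable with $L^{-1}\le\lambda_0\le L$;
4. within each arm, the censoring time $C$ is independent of the survival time, and $P(C\ge1)\ge L^{-1}$.

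For distinct $x_1,x_2\in(0,b)$, the minimax error is

$$R_n=\inf_{\hat\theta}\,\sup\,\{E(\hat\theta-\theta)^2\}^{1/2},$$

where the supremum is over all distributions satisfying conditions 3 and 4. We write $h=n^{-1/(2s+1)}$, so that the rate of [4] is $h^s$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to all large $n$, with constants that may depend on the schedules, $s$, $L$, $x_1$ and $x_2$.

The risk set at time $t$ is informative about

$$D_j(t)=\psi(\gamma_j(t))-\psi(\gamma_0(t)),\qquad j\ge1 .$$

Thus it compares a point $x$ with $f_j(x)$, where $f_j=\gamma_j\circ\gamma_0^{-1}$ maps $[0,b]$ into itself. We call the maps $f_j$, $j\geq 1$, the *links*. Define

$$\mathcal E(\psi)=\sum_{j\ge1}\int_0^1D_j^2\,dt,\qquad \omega_n=\sup\{|\psi(x_2)-\psi(x_1)|:\|\psi\|_s\le1,\ \mathcal E(\psi)\le1/n\}.$$

Our estimator is a weighted sum of local comparisons. Divide $[0,1]$ into $N=\lceil\sqrt n\rceil$ equal intervals $I_l$. Let $\mathcal N_j$ count the observed failures in arm $j$, and let $\mathcal Y_j$ be the number at risk. With $c_0=(2L)^{-1}\exp(-Le^L)$, set

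$$Z_{jl}=N\int_{I_l}\frac{d\mathcal N_j(t)}{\max\{\mathcal Y_j(t),c_0n\}},\qquad \hat D_j(t)=\log^*Z_{jl}-\log^*Z_{0l}\quad(t\in I_l).$$

Here $\log^*$ clips its argument to $[(2Le^L)^{-1},2Le^L]$ before taking the logarithm. The estimator is

$$\hat\theta=\sum_{j\ge1}\int_0^1w_j(t)\hat D_j(t)\,dt. \tag{2.1}$$

The following reduction adapts the modulus of continuity method of optimal recovery [6] to model (1.1).

PROPOSITION 1. *We have $R_n\asymp\omega_n\gtrsim h^s$. The order $\omega_n$ is attained by (2.1), with weights that depend only on the schedules, $s$, $n$, $x_1$ and $x_2$.*

The main task is to evaluate $\omega_n$.

2.1. *Commuting links with unequal initial rates.* Suppose that $f_i\circ f_j=f_j\circ f_i$ for all $i,j$. This holds for every design with two arms and every design with constant dose rates. Suppose also that the initial rates $\gamma_j'(0)$ are not all equal, and label the arms so that $\gamma_1'(0)<\gamma_0'(0)$. For $j\geq1$ and integers $q$, put

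$$\alpha_j=\frac{\log\{\gamma_j'(0)/\gamma_0'(0)\}}{\log\{\gamma_1'(0)/\gamma_0'(0)\}},\qquad d(q)=\max_{j\ge1}\operatorname{dist}(q\alpha_j,\mathbb Z).$$

With $\log_+=\max(\log,0)$, define

$$H_n(q)=\log_+\frac{h}{h^2+d(q)^2},\qquad G_n=1+\max_{q\ge1}\frac{H_n(q)}{q^{s/(s+1)}}. \tag{2.2}$$

Note that $1\le G_n\le1+\log(1/h)$. When $k=2$, we call $x_1$ and $x_2$ *linked* if an iterate of $f_1$ maps one to the other. Only countably many points are linked to a given point.

THEOREM 1. *Under conditions 1–4, suppose that the links commute and that the initial rates are not all equal. Then, for every $x_1$ and Lebesgue almost every $x_2$,*

$$R_n\asymp n^{-s/(2s+1)}\,G_n^{(s+1)/(2s+1)}. \tag{2.3}$$

*The upper bound holds for every pair. If $k=2$, then for every pair that is not linked,*

$$R_n\asymp n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}. \tag{2.4}$$

COROLLARY 1. *In the setting of Theorem 1, the following hold for every $x_1$ and almost every $x_2$.*

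(a) *$R_n=O(n^{-s/(2s+1)})$ if and only if there is $A<\infty$ such that*

$$d(q)\ge\exp\{-Aq^{s/(s+1)}\}\qquad\text{for all }q\ge1. \tag{2.5}$$

(b) *If the initial rates all belong to one geometric progression, then (2.4) holds, whatever the number of arms.*

(c) *If the initial rates have algebraic ratios and do not all belong to one geometric progression, then $R_n\asymp n^{-s/(2s+1)}$.*

For $k\ge3$, the Borel–Cantelli lemma shows that (2.5) holds for almost every vector of initial rates.

REMARK 1. To see where the logarithm comes from, take dose rates 1 and 2. A perturbation of $\psi$ with period one in $\log_2x$ is absorbed by the baseline hazard. To be smooth it must be switched off near the origin, and it can be detected only there. About $\log n$ perturbations of different widths can be switched off at different distances from the origin. Their heights at $x_1$ then add up, while their $s$th derivatives stay bounded. A third arm shifts $\log_2x$ by $\alpha_2$, and exposes most of these perturbations unless $\alpha_2$ is extremely close to a rational number.

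2.2. *Noncommuting links and equal initial rates.* No arithmetic condition is needed if the links fail to commute.

THEOREM 2. *Under conditions 1–4, suppose that $f_i\circ f_j\ne f_j\circ f_i$ for some $i,j$. Then $R_n\asymp n^{-s/(2s+1)}$ for every pair of distinct points in $(0,b)$.*

Theorem 2 allows all arms to start at the same dose rate, as they may in a dose escalation study. With only two arms, a common starting rate changes the exponent.

THEOREM 3. *Under conditions 1–4, suppose that $k=2$ and that $\gamma_0(t)-\gamma_1(t)\sim ct^{r+1}$ as $t\downarrow0$, where $c>0$ and $r\ge1$. Then, for every pair that is not linked,*

$$R_n\asymp n^{-s/\{2s+1+r/(r+1)\}}.$$

For a linked pair, $R_n\asymp h^s$ by Proposition 1 and (A.2) below. The results therefore cover every pair in every two-arm design satisfying conditions 1 and 2.

REMARK 2. The lower bounds use no censoring before time 1, and their baseline hazards have $s$ bounded derivatives. Assuming that much smoothness of $\lambda_0$ would not improve the rates. On the other hand, the absence of an unexposed arm matters, because such an arm would compare every exposure directly with zero.

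**3. Examples.** Table 1 applies the results to $s=2$, which corresponds to local linear fitting in [4].

TABLE 1. *Order of the minimax error at almost every pair, for $s=2$*

| Design | Schedules | $R_n$ | Source |
|---|---|---|---|
| 1 | $2^{k-1}t,\ldots,2t,\ t$ | $n^{-2/5}(\log n)^{3/5}$ | Corollary 1(b) |
| 2 | $3t,\ 2t,\ t$ | $n^{-2/5}$ | Corollary 1(c) |
| 3 | $4t,\ 2t,\ t+t^2$ | $n^{-2/5}$ | Theorem 2 |
| 4 | $t+t^2,\ t$ | $n^{-4/11}$ | Theorem 3 |
| 5 | $t+2t^2,\ t+t^2,\ t$ | $n^{-2/5}$ | Theorem 2 |

In design 3, the links $x/2$ and $x/4+x^2/16$ do not commute. In design 5, commuting links would force $\gamma_0$ and $\gamma_1$ to commute near zero, whereas $\gamma_1(\gamma_0(t))-\gamma_0(\gamma_1(t))=2t^4$.

Whether a design incurs a loss can depend on $s$. Take the dose rates $1$, $1/2$ and $2^{-\alpha}$, where the continued fraction denominators of $\alpha>0$ satisfy $\log q_{i+1}\asymp q_i^{0.7}$. Since $\min_{1\le q<q_{i+1}}d(q)=d(q_i)\asymp1/q_{i+1}$, condition (2.5) holds for $s\ge3$ and fails for $s\le2$.

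**4. Conclusion.** For the cumulative exposure designs considered here, the rate of Chen and Zhou requires at least three arms at almost every pair of exposures. Three suffice if the links do not commute, or if they commute and the initial rates are unequal and satisfy (2.5). One class of designs is not settled: three or more arms with commuting links and a common initial rate. For these, the minimax error lies between $h^s$ and the rate of Theorem 3 for arms 0 and 1.

## APPENDIX: PROOFS

Throughout, $K$ is a smooth function supported in $[-1,1]$ with $K(0)=1$, and $\zeta$ is a smooth function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Call $\psi$ *admissible* if $\|\psi\|_s\le1$ and $\mathcal E(\psi)\le1/n=h^{2s+1}$.

PROOF OF PROPOSITION 1. Let $\psi$ be admissible, let $c=\min(1,\log L)$, and let there be no censoring before time 1. Compare the model with risk function 0 and baseline 1 with the model with risk function $c\psi$ and baseline $\exp(-c\psi\circ\gamma_0)$. Arm 0 has the same law in both, and the Kullback–Leibler divergence is

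$$n\sum_{j\ge1}\int_0^1(e^{cD_j}-1-cD_j)e^{-t}\,dt\lesssim n\mathcal E(\psi)\le1 .$$

The two-point bound [18, Theorem 2.2] gives $R_n\gtrsim\omega_n$. A constant multiple of $h^sK((x-x_1)/h)$ is admissible, so $\omega_n\gtrsim h^s$.

For the upper bound, homogeneity gives $|\theta|\le\omega_n\{\|\psi\|_s+\sqrt{n\mathcal E(\psi)}\}$ for all $\psi\in C^s$. Regard $\theta$ as a linear functional on the subspace of $C^s\times(L^2)^{k-1}$ formed by the vectors $(\psi,D_1,\ldots,D_{k-1})$. The Hahn–Banach theorem yields weights $w_j$ such that

$$\sum_j\|w_j\|_2^2\le n\omega_n^2,\qquad \Big|\theta-\sum_j\int w_jD_j\Big|\le\omega_n\|\psi\|_s\quad\text{for all }\psi\in C^s.$$

It remains to show that $E\{\int w(\hat D_j-D_j)\}^2\lesssim\|w\|_2^2/n$, uniformly in $w$ and in the model.

Put $z_{jl}=N\int_{I_l}\lambda_0e^{\psi\circ\gamma_j}$, which lies in $[(Le^L)^{-1},Le^L]$. Since $\psi\circ\gamma_j$ is Lipschitz, $\log(z_{jl}/z_{0l})=D_j(t)+O(1/N)$ for $t\in I_l$. The Doob–Meyer decomposition gives

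$$Z_{jl}=z_{jl}+\xi_{jl}+O\big(1\{\mathcal Y_j(1)<c_0n\}\big),$$

where $\xi_{j1},\ldots,\xi_{jN}$ are the increments of a martingale over the intervals $I_l$. The event in the indicator has exponentially small probability, by Hoeffding's inequality. On each $I_l$, the jumps and the predictable variation of the martingale are $O(N/n)=O(1/N)$. Hence $E\xi_{jl}^2\lesssim N^{-1}$ and, by the Burkholder–Rosenthal inequality, $E\xi_{jl}^4\lesssim N^{-2}$.

For all real $Z$ we have $|\log^*Z-\log z_{jl}-(Z-z_{jl})/z_{jl}|\lesssim(Z-z_{jl})^2$. Therefore

$$\log^*Z_{jl}=\log z_{jl}+\xi_{jl}/z_{jl}+\varepsilon_{jl},\qquad E\varepsilon_{jl}^2\lesssim N^{-2}.$$

Let $W_l=\int_{I_l}w$, so that $\sum W_l^2\le\|w\|_2^2/N$ and $\sum|W_l|\le\|w\|_2$. Orthogonality of the $\xi_{jl}$ in $l$, and Minkowski's inequality for the other terms, give the bound $O(\|w\|_2^2/N^2)$. □

From now on it suffices to study admissible functions. For an interval $I$ of length $\delta$, Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give

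$$\sup_I|g|\lesssim\delta^s\sup_I|g^{(s)}|+\delta^{-1/2}\|g\|_{L^2(I)}. \tag{A.1}$$

A *chain* is a finite composition of links and their inverses. Let $F$ be a fixed chain defined on a compact interval $J$, let $\psi$ be admissible, and put $g=\psi\circ F-\psi$. Then

$$\sup_J|g^{(s)}|\lesssim1,\qquad \|g\|_{L^2(J)}\lesssim n^{-1/2},\qquad \sup_J|g|\lesssim h^s. \tag{A.2}$$

The second bound follows by telescoping and changing variables, and the third by (A.1) with $\delta=h$.

An analytic map $F$ fixing zero has *order* $r\ge0$ if $x-F(x)\sim cx^{r+1}$ with $c\ne0$. We use the classical theorems of Koenigs and of Leau and Fatou [2, Chapter II; 13, Sections 8 and 10] in the following form.

LEMMA 1. *Let $F$ be analytic on $[0,a]$ and of order $r$, with $F'>0$ and $0<F(x)<x$ on $(0,a]$. There is a decreasing analytic diffeomorphism $\Phi:[0,\infty)\to(0,a]$ with $F(\Phi(u))=\Phi(u+1)$, such that:*

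(i) *if $r=0$, then $\Phi(u)=\Xi(\kappa^u)$, where $\kappa=F'(0)$ and $\Xi:[0,1]\to[0,a]$ is an analytic diffeomorphism;*

(ii) *if $r\ge1$, then $|\Phi^{(i)}(u)|\lesssim(1+u)^{-i-1/r}$ for each $i\ge0$, with a matching lower bound for $i=0,1$.*

*In both cases $|\Phi'|\asymp\Phi^{r+1}$.*

The cited coordinates are local. They can be taken real by uniqueness, and the functional equation extends them to $(0,a]$. The bounds in (ii) follow by Cauchy's formula from the relation $\Phi(u)\sim(rcu)^{-1/r}$, which holds in a complex sector around the positive axis.

In the settings of Theorems 1 and 3, apply Lemma 1 to $f_1$ on $[0,b]$. In Theorem 1, the map $g=\Xi^{-1}\circ f_j\circ\Xi$ commutes with multiplication by $\kappa$. Thus $g(y)=\lim_m\kappa^{-m}g(\kappa^my)=\kappa^{\alpha_j}y$, and $\alpha_j>0$ by condition 2. In Theorem 3, set $\alpha_1=1$ and $d\equiv0$. In either case $f_j(\Phi(u))=\Phi(u+\alpha_j)$. With $\phi=\psi\circ\Phi$, it follows that

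$$\mathcal E(\psi)\asymp\sum_{j\ge1}\int_0^\infty\{\phi(u+\alpha_j)-\phi(u)\}^2|\Phi'(u)|\,du. \tag{A.3}$$

Write $u_1=\Phi^{-1}(x_1)$, $u_2=\Phi^{-1}(x_2)$, $\Delta=u_2-u_1$, $\ell_m=|\Phi'(m)|$ and $i_*=\lfloor\log_2(1/h)\rfloor$.

LEMMA 2. *In the settings of Theorems 1 and 3, let $M_0,\ldots,M_{i_*}$ be any nonnegative integers, and put $T_i=\sum_{m=0}^{M_i}\ell_m^{-1}$. Then, uniformly in these integers,*

$$\omega_n\lesssim h^s+\sum_{i=0}^{i_*}(2^{-i}\ell_{M_i})^s+\Bigg\{\frac1n\sum_{i=0}^{i_*}\sum_{\nu=1}^{2^{i+1}}\frac{T_i}{1+T_id(\nu)^2}\Bigg\}^{1/2}. \tag{A.4}$$

PROOF. Let $\psi$ be admissible.

*Step 1: periodization.* Let $\chi_0\in C^s$ be the cardinal B-spline of degree $2s$, supported in $[0,2s+1]$. Its Fourier transform vanishes to order $2s+1$ at the nonzero integer frequencies. By Poisson summation, $\sum_{l\in\mathbb Z}\chi_0(u+l)p(u+l)$ is constant for every polynomial $p$ of degree at most $2s$, and it equals 1 for $p=1$.

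If $r\ge1$, put $\chi=\chi_0$. If $r=0$, put $\chi=\sum_ia_i\chi_0(\cdot-i)$, where

$$\sum_ia_iz^i=\prod_{v=1}^{s-1}\frac{z-\kappa^v}{1-\kappa^v}.$$

In the latter case $\sum_l\chi(u+l)\kappa^{v(u+l)}=0$ for $1\le v<s$. In both cases $\sum_l\chi(u+l)=1$, and $\chi$ is supported in $[0,3s]$. Define the 1-periodic functions

$$\phi_m(u)=\sum_{l\in\mathbb Z}\chi(u+l)\phi(u+l+m),\qquad m\ge0 .$$

On a fixed bounded interval in $[0,\infty)$, the difference $\phi_0(u)-\phi(u)$ is a bounded combination of finitely many terms $\phi(u+l)-\phi(u)$. By (A.2), it is $O(h^s)$ uniformly and $O(n^{-1/2})$ in $L^2$. Also, $\phi_{m+1}-\phi_m$ is the periodization of $\phi(\cdot+1)-\phi$ over $[m,m+3s]$, where $|\Phi'|\asymp\ell_m$. Together with (A.3), these facts give

$$\theta=\phi_0(u_2)-\phi_0(u_1)+O(h^s), \tag{A.5}$$

$$\sum_{j\ge1}\|\phi_0(\cdot+\alpha_j)-\phi_0\|_2^2+\sum_{m\ge0}\ell_m\|\phi_{m+1}-\phi_m\|_2^2\lesssim1/n, \tag{A.6}$$

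with norms taken over one period.

*Step 2: smoothness.* We claim that

$$\|\phi_m^{(s)}\|_\infty\lesssim\ell_m^s. \tag{A.7}$$

If $r=0$, write $\psi\circ\Xi=p+g$, where $p$ is the Taylor polynomial of degree $s-1$ at zero. By the choice of $\chi$, the term $p$ contributes a constant to $\phi_m$. Since $|g^{(i)}(y)|\lesssim y^{s-i}$ for $0\le i\le s$, the function $g(\kappa^u)$ has $C^s$ norm $O(\kappa^{ms})$ on $[m,m+3s]$. This proves the claim in this case.

If $r\ge1$, write $\psi=p+g$, where $p$ is the Taylor polynomial of degree $s-1$ at $\Phi(m)$. On $[m,m+3s]$ we have $|g^{(i)}\circ\Phi|\lesssim\ell_m^{s-i}$, and each derivative of $\Phi$ of positive order is $O(\ell_m)$. By the chain rule, $g\circ\Phi$ has $C^s$ norm $O(\ell_m^s)$ there. By Lemma 1(ii), the derivative of $p\circ\Phi$ of order $2s$ is $O((1+m)^{-2s})=O(\ell_m^s)$. Thus $p\circ\Phi$ is within $O(\ell_m^s)$, in $C^s$ norm, of a polynomial of degree less than $2s$. That polynomial contributes a constant to $\phi_m$, and (A.7) follows.

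*Step 3: frequency decomposition.* Choose a smooth even function $\varphi$, with values in $[0,1]$ and vanishing unless $1/2<|\nu|<2$, such that $\sum_{i\ge0}\varphi(2^{-i}\nu)=1$ for $|\nu|\ge1$. Let $k_i$ be the trigonometric polynomial with Fourier coefficients $\varphi(2^{-i}\nu)$. Since $\varphi(\nu)/\nu^s$ is the Fourier transform of an integrable function,

$$\|k_i*g\|_\infty\lesssim2^{-is}\|g^{(s)}\|_\infty \tag{A.8}$$

for periodic $g$. Up to an additive constant, $\phi_0=\sum_ik_i*\phi_0$, and the terms with $i>i_*$ total $O(h^s)$.

Put $\mu(\nu)=\sum_{j\ge1}4\sin^2(\pi\nu\alpha_j)\ge d(\nu)^2$. Then $\mu=2(k-1)(1-\hat\varpi)$, where $\varpi$ is the law of a uniformly chosen term of the list $\pm\alpha_1,\ldots,\pm\alpha_{k-1}$, taken modulo one. Hence $(1+T_i\mu)^{-1}$ is the sequence of Fourier coefficients of a probability measure $\pi_i$, namely a geometric mixture of convolution powers of $\varpi$. By (A.7) and (A.8),

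$$\|k_i*\pi_i*\phi_{M_i}\|_\infty\lesssim(2^{-i}\ell_{M_i})^s .$$

It remains to bound $\sum_{i\le i_*}k_i*(\phi_0-\pi_i*\phi_{M_i})$. Set

$$e_\nu^2=\mu(\nu)|\hat\phi_0(\nu)|^2+\sum_{m\ge0}\ell_m|\hat\phi_{m+1}(\nu)-\hat\phi_m(\nu)|^2 .$$

By (A.6), $\sum_\nu e_\nu^2\lesssim1/n$. At frequency $\nu$, the Cauchy–Schwarz inequality gives

$$|\hat\phi_0-\hat\pi_i\hat\phi_{M_i}|=\frac{|T_i\mu\hat\phi_0+(\hat\phi_0-\hat\phi_{M_i})|}{1+T_i\mu}\le e_\nu\Big(\frac{T_i}{1+T_i\mu}\Big)^{1/2}.$$

Sum over $i\le i_*$ and $2^{i-1}<|\nu|<2^{i+1}$, and apply Cauchy–Schwarz again. Each $\nu$ occurs for at most two values of $i$, so we obtain the last term of (A.4). With (A.5), the lemma follows. □

PROOF OF THEOREM 1. Write $\sigma=s/(s+1)$.

*Upper bound.* For $0\le i\le i_*$, define

$$S_i=\frac{2^{-i}}h\ge1,\qquad \rho_i=2^{-i-1}\sum_{\nu=1}^{2^{i+1}}\frac1{1+S_id(\nu)^2}\in(0,1],\qquad B=1+\sum_i\rho_i^\sigma .$$

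Let $h_i=h\rho_i^{1/(s+1)}B^{-1/(2s+1)}$. Since $h_i\le h\le2^{-i}$ and $\ell_m\asymp\kappa^m$, we can choose $M_i\ge0$ with $2^{-i}\ell_{M_i}\asymp h_i$. Then $T_i\asymp2^{-i}/h_i\ge S_i$, so the inner sum in (A.4) is $O(\rho_i/h_i)$. Consequently,

$$\omega_n\lesssim h^s+\sum_ih_i^s+\Big(\sum_i\frac{\rho_i}{nh_i}\Big)^{1/2}\lesssim h^sB^{(s+1)/(2s+1)}.$$

We must show that $B\lesssim G_n$. The counting argument that follows is a form of Vinogradov's lemma; compare [9, Section 3].

Fix $0<\eta\le1/2$ and suppose that $\rho_i\ge2\eta$. Only $O(\log(1/\eta))$ indices have $S_i<64\eta^{-3}$, so consider an index with $S_i\ge64\eta^{-3}$. Put $N=2^{i+1}$ and $\delta=(\eta S_i)^{-1/2}\le\eta/8$. The summands of $\rho_i$ with $d(\nu)>\delta$ are less than $\eta$. Hence the set $\mathcal A=\{1\le\nu\le N:d(\nu)\le\delta\}$ has at least $\eta N$ elements. Two consecutive elements of $\mathcal A\cup\{0\}$ therefore differ by some $q\le1/\eta$, and $d(q)\le2\delta$.

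If $d(q)>0$, take $j$ attaining the maximum in $d(q)$. As $\nu\le N$ runs through a residue class modulo $q$, the numbers $\nu\alpha_j$ agree modulo one with an arithmetic progression of step $\pm d(q)$ and length at most $Nd(q)/q$. This progression meets at most $Nd(q)/q+2$ of the intervals $[l-\delta,l+\delta]$, $l\in\mathbb Z$. It has at most $2\delta/d(q)+1\le4\delta/d(q)$ points in each. Summing over the residue classes gives

$$\eta N\le4\delta N+8q\delta/d(q).$$

Thus $d(q)\le16\delta/(\eta^2N)$, which is also true if $d(q)=0$. Squaring, and using $h\le2^{-i}$, we get $h+d(q)^2/h\le65\eta^{-5}2^{-i}$. Hence $i\log2\le H_n(q)+\log(65\eta^{-5})$. We have shown that

$$\#\{i:\rho_i\ge2\eta\}\lesssim\log(1/\eta)+\max_{q\le1/\eta}H_n(q). \tag{A.9}$$

Let $q_0$ be the least $q$ with $H_n(q)>0$, which exists for $h<1$ by Dirichlet's theorem. Every such $q$ has $d(q)<\sqrt h$. Suppose that $H_n(q)>0$ and $q\le h^{-1/2}/2$. The integers $p_j$ and $p_{0j}$ nearest to $q\alpha_j$ and $q_0\alpha_j$ satisfy

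$$|q_0p_j-qp_{0j}|\le q_0d(q)+qd(q_0)<1 .$$

So $p_j/q=p_{0j}/q_0$ for all $j$. This gives $d(q)=(q/q_0)d(q_0)$ and $H_n(q)\le H_n(q_0)$. If instead $q>h^{-1/2}/2$, then $H_n(q)\le\log(1/h)\le2\log(2q)$. The right side of (A.9) is therefore at most a constant times

$$\log(1/\eta)+H_n(q_0)1\{\eta\le1/q_0\}.$$

Integrating against $\eta^{\sigma-1}d\eta$ over $(0,1/2]$ gives $B\lesssim1+H_n(q_0)q_0^{-\sigma}\le G_n$.

*Lower bound.* Let $q$ attain the maximum in (2.2), and put $H=H_n(q)$. The only property of the pair that we need is

$$\operatorname{dist}(q\Delta,\mathbb Z)\ge cq^{-2}, \tag{A.10}$$

with $c>0$ independent of $n$. By the Borel–Cantelli lemma, almost every $\Delta$ satisfies (A.10) for all $q$ with a single $c$. If $k=2$, then $q=1$ and $G_n=1+\log(1/h)$, and (A.10) holds whenever the pair is not linked.

Since $\omega_n\gtrsim h^s$, we may assume that $G_n$ exceeds any given constant. Then $H$ is as large as we wish, $G_n\asymp Hq^{-\sigma}$, and $q\le H^2$ because $\sigma\ge1/2$. By (2.2), $h\le e^{-H}$ and $d(q)^2\le he^{-H}$.

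Put $\delta=h(qH)^{-1/(2s+1)}$, and let $M$ be the integer with $\kappa^M\le\delta<\kappa^{M-1}$. Let $\mathcal I$ be the set of integers $i$ with $e^{-H/2}\le\kappa^i\le e^{-H/4}$, so that $|\mathcal I|\asymp H$. Define $\psi=\phi\circ\Phi^{-1}$ and $\psi(0)=0$, where

$$\phi(u)=\delta^s\sum_{i\in\mathcal I}P_i(u)\,\zeta(u-M+i),\qquad P_i(u)=\sum_{l\in\mathbb Z}K\Big(\frac{u-u_1-l/q}{\kappa^i}\Big).$$

For large $H$, the inequalities $q\le H^2$ and $\kappa^i\le e^{-H/4}$ make the bumps in each $P_i$ disjoint. With (A.10), they also give $P_i(u_2)=0$. Moreover $\kappa^{M-i}\le he^{H/2}\le e^{-H/2}$, so $M-i>u_1$. Hence

$$|\theta|=\delta^s|\mathcal I|\asymp h^sG_n^{(s+1)/(2s+1)}. \tag{A.11}$$

To check smoothness, use the variable $y=\kappa^u$. For $1\le v\le s$, the $v$th derivative in $y$ of the $i$th term of $\phi$ is $O(\delta^s(\kappa^iy)^{-v})$. It vanishes unless $\kappa^iy\ge\kappa^{M+1}\asymp\delta$. At each $y$ the sum over $i$ is thus bounded by a geometric series, with total $O(\delta^{s-v})$. Since $\psi$ vanishes near zero and $\Xi$ is an analytic diffeomorphism, $\|\psi\|_s\lesssim1$.

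To bound $\mathcal E(\psi)$, split $\phi(u+\alpha_j)-\phi(u)$ into

$$\delta^s\sum_iP_i(u)\{\zeta(u+\alpha_j-M+i)-\zeta(u-M+i)\}+\delta^s\sum_i\{P_i(u+\alpha_j)-P_i(u)\}\zeta(u+\alpha_j-M+i).$$

The terms of the first sum are supported in the intervals $[M-i-\alpha_j,M-i+1]$, which have bounded overlap. Also $\int_0^1P_i^2\lesssim q\kappa^i$. The contribution of this sum to (A.3) is therefore at most a constant times

$$\delta^{2s}\sum_{i\in\mathcal I}\kappa^{M-i}q\kappa^i\lesssim\delta^{2s+1}qH=1/n .$$

For the second sum, $P_i$ has period $1/q$ and $\alpha_j$ is within $d(q)/q$ of a multiple of $1/q$. Hence

$$\int_0^1\{P_i(u+\alpha_j)-P_i(u)\}^2du\le\frac{d(q)^2}{q^2}\int_0^1(P_i')^2\lesssim d(q)^2\kappa^{-i}.$$

By Minkowski's inequality and a geometric series, its contribution is $O(\delta^{2s}d(q)^2e^{H/2})=O(h^{2s+1})$. A constant multiple of $\psi$ is thus admissible, and (A.11) completes the proof. □

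PROOF OF COROLLARY 1. For (a), we must show that $G_n$ is bounded exactly when (2.5) holds. Since $h^2+d(q)^2\ge2hd(q)$, condition (2.5) gives $G_n\le1+A$.

Conversely, suppose that $G_n$ is bounded. Then $d(q)>0$ for every $q$, since otherwise $H_n(q)=\log(1/h)\to\infty$. Given $q$, choose $n$ with $d(q)/2\le h\le d(q)$. Then $H_n(q)\ge-\log\{3d(q)\}$, and (2.5) follows.

The initial rates belong to one geometric progression exactly when all $\alpha_j$ are rational. In that case $d(q)=0$ for some $q$, so $G_n\asymp\log n$. This proves (b).

For (c), some $\alpha_j$ is an irrational ratio of logarithms of positive algebraic numbers. Baker's theorem [1, Theorem 3.1] states that a nonzero combination of fixed logarithms of algebraic numbers, with integer coefficients of size at most $Q\ge2$, has absolute value at least $Q^{-A}$ for a constant $A$. Thus $d(q)\ge cq^{-A}$ for some $c>0$, which implies (2.5). □

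PROOF OF THEOREM 2. Only the upper bound needs proof. We first construct two contracting chains with disjoint images. The device of combining maps of different orders at a fixed point comes from the theory of groups of analytic germs; see Nakai [14].

Take two links that do not commute. By analyticity, their commutator $\tilde F$ is not the identity near zero. Let $F$ be the one of the two links with the smaller order $r$. Then $\tilde F$ has order $\tilde r>r$. For $r=0$ this holds because $\tilde F'(0)=1$. For $r\ge1$ it holds because the coefficient $c$ in $x+cx^{r+1}+\cdots$ is additive under composition. Inverting $\tilde F$ if necessary, choose $a>0$ such that $\tilde F$ is a chain on $[0,a]$ and $\tilde F(x)<x$ on $(0,a]$.

Let $\Phi$ and $\tilde\Phi$ be given by Lemma 1 for $F$ and $\tilde F$ on $[0,a]$. The increasing bijection $\Gamma=\Phi^{-1}\circ\tilde\Phi$ of $[0,\infty)$ satisfies $\Gamma'(v)\asymp\tilde\Phi(v)^{\tilde r-r}\to0$. For positive integers $M$ and $N$,

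$$F^{-N}\circ\tilde F^M(x)=\Phi\big(\Gamma(\tilde\Phi^{-1}(x)+M)-N\big), \tag{A.12}$$

provided that the argument of $\Phi$ is nonnegative.

Let $\psi$ be admissible. By (A.2), moving $x_1$ and $x_2$ by a fixed iterate of $f_1$ changes $\theta$ by $O(h^s)$. We may therefore assume that the interval $J$ with these end points lies in $(0,a)$. For fixed $v$, the sequence $\Gamma(v+M)$ tends to infinity with increments tending to zero, so each of its tails is dense modulo one. Since $\Gamma'\to0$, we can choose large $M$ and $N$ for which (A.12) maps $J$ into any prescribed open subinterval of $J$, with derivative at most $1/2$. Fix two such chains $F_0,F_1:J\to J$ with disjoint images.

Put $Qg=(g\circ F_0+g\circ F_1)/2$ and take $g=\psi-Q\psi$, which satisfies the bounds in (A.2). For $x\in J$ we have $Q^mg(x)=\int g\,d\nu_{m,x}$, where $\nu_{m,x}$ is uniform on the $2^m$ points $F_{i_1}\circ\cdots\circ F_{i_m}(x)$.

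Choose $\vartheta\in(0,1)$ smaller than the distance between $F_0(J)$ and $F_1(J)$, and smaller than the minimum of $F_0'$ and $F_1'$ on $J$. Two of these points whose words differ within the first $l$ letters are at least $\vartheta^l$ apart. So, for $l\le m$, an interval shorter than $\vartheta^l$ has $\nu_{m,x}$-measure at most $2^{-l}$.

Let $l_0\asymp\log n$ be the largest integer with $\vartheta^{l_0}>h$. Put $l=\min(m,l_0)$ and $\delta=h2^{-l/(2s+1)}$. Partition $J$ into intervals $I$ with lengths between $\delta/2$ and $\delta$. Then $\sum_I\nu_{m,x}(I)^2\le2^{-l}$, and (A.1) and Cauchy–Schwarz give

$$|Q^mg(x)|\lesssim\delta^s+\delta^{-1/2}2^{-l/2}n^{-1/2}=2h^s2^{-ls/(2s+1)}.$$

With $m_0=\lceil\log_2n\rceil$, it follows that on $J$

$$|\psi-Q^{m_0}\psi|\le\sum_{m<m_0}|Q^mg|\lesssim h^s\{1+m_02^{-l_0s/(2s+1)}\}\lesssim h^s .$$

Finally, $|Q^{m_0}\psi(x_2)-Q^{m_0}\psi(x_1)|\le b2^{-m_0}\le b/n$, since $|\psi'|\le1$ and both chains have derivative at most $1/2$. Hence $\omega_n\lesssim h^s$. □

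PROOF OF THEOREM 3. The link $f_1$ has order $r$. Put $\beta=1+1/r$, so that $\ell_m\asymp(1+m)^{-\beta}$. For $0\le i\le i_*$, let

$$m_i=\{n2^{-i(2s+1)}\}^{1/\{\beta(2s+1)+1\}}\ge1,$$

and apply Lemma 2 with $M_i=\lceil m_i\rceil$. Then $T_i\asymp m_i^{\beta+1}$, and

$$(2^{-i}\ell_{M_i})^s\asymp(2^iT_i/n)^{1/2}\asymp(m_i/n)^{s/(2s+1)}.$$

These quantities decrease geometrically in $i$. Thus

$$\omega_n\lesssim(m_0/n)^{s/(2s+1)}=m_0^{-\beta s}=n^{-s/(2s+1+1/\beta)},$$

which is the stated rate because $1/\beta=r/(r+1)$.

For the lower bound, define $\psi=\phi\circ\Phi^{-1}$ and $\psi(0)=0$, where

$$\phi(u)=m_0^{-\beta s}\,\zeta(u/m_0-1)\cos\{2\pi(u-u_1)\}.$$

By Lemma 1(ii), each derivative of $\Phi$ of positive order is $O(|\Phi'|)$. Hence the $v$th derivative of $\Phi^{-1}$ at $\Phi(u)$ is $O(|\Phi'(u)|^{-v})$. Since $\phi$ vanishes for $u\ge2m_0$, the chain rule gives $\|\psi\|_s\lesssim1$.

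The difference $\phi(u+1)-\phi(u)$ is $O(m_0^{-\beta s-1})$ and vanishes outside $[m_0-1,2m_0]$. By (A.3),

$$\mathcal E(\psi)\lesssim m_0^{-2\beta s-2}\,m_0^{1-\beta}=1/n .$$

For large $n$ we have $|\theta|=m_0^{-\beta s}\{1-\cos(2\pi\Delta)\}$. The last factor is positive, because the pair is not linked and so $\Delta\notin\mathbb Z$. □
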